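\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\calE}{\mathcal E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calS}{\mathcal S}
\newcommand{\lel}{\lesssim_{\ln}}
\newcommand{\Rp}{R_{\rm poly}}
\newcommand{\Rs}{R_{\rm stat}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
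\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\title{\bf How much of the advantage of clustering in ill-posed linear inverse problems is available in polynomial time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one observes $X_m=Af_m+\delta\epsilon_m$, $m=1,\dots,M$, in Gaussian white noise, and that at most $K$ of the functions $f_m$ are distinct. In moderately ill-posed problems, clustering improves the minimax rate, but the estimator known to attain that rate solves an NP-hard $K$-means problem. We study how much of the improvement can be obtained in polynomial time. For operators with a wavelet-vaguelette decomposition, we construct a polynomial-time estimator and prove an oracle inequality for each $f_m$. It requires no separation between the classes, no balance of their sizes and no knowledge of $K$. For moderately ill-posed operators and Sobolev balls of smoothness at least $1/2$, this gives an explicit rate for all $2\le K\le M$, attained up to an arbitrarily small power of $\max(M,\delta^{-2})$. Conversely, under an explicit prior, no estimator that is a polynomial of degree $D$ in the data improves on this rate by more than a factor of order $D^{11}$. This is the customary evidence for optimality among all polynomial-time methods, though it is not a proof of it.

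The rate has infinitely many phases and can exceed the minimax rate by a power of $\delta^{-1}$. When $K$ and $M$ grow as powers of $\delta^{-1}$, it recovers only a part of the full advantage of clustering while $M\le K^2$, and it needs more than $K^3$ objects to recover all of it.
\end{abstract}

\section{Introduction}

We study a collection of linear inverse problems that share a known operator $A:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces. The data are
\begin{equation}\label{model}
X_m=Af_m+\delta\,\epsilon_m,\qquad m=1,\dots,M,
\end{equation}
where the $\epsilon_m$ are independent Gaussian white noises and $\delta$ is known. At most $K$ of the unknown functions $f_m$ are distinct, and it is not known which of them coincide. Averaging similar observations before inverting $A$ reduces the noise that the inversion amplifies. The grouping is only a means to this end, and the loss is
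\begin{equation}\label{loss}
R(f,\hat f)=M^{-1}\sum_{m=1}^M\|\hat f_m-f_m\|^2 .
\end{equation}

Rajapakshage and Pensky \cite{RP} asked whether such clustering is advantageous, following the study of the direct problem by Klopp et al.\ \cite{klopp}. Let the functions have Sobolev smoothness $r$, let $A$ be moderately ill-posed of degree $\gamma$, and put $p=2r+2\gamma$. Solving the problems separately gives the rate $\delta^{4r/(p+1)}$. For $r\ge1/2$, $K\ge2$ and $\ln M\asymp\ln(1/\delta)$, it is shown in \cite{RP} that the minimax rate in \eqref{model} is, up to a power of $\ln K$,
\begin{equation}\label{Rstat}
\Rs=(\delta^2K/M)^{\frac{2r}{p+1}}+\delta^{\frac{4r}{p}} .
\end{equation}
Thus, the full advantage of clustering is the replacement of $p+1$ by $p$. As those authors point out, their estimator rests on an NP-hard $K$-means problem. This leaves open whether the advantage can be realized by a tractable procedure.

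The goal of this paper is to address that question for all $K$ and $M$. Put $q=\min(1,K/\sqrt M)$ and
\begin{equation}\label{Rpoly}
\Rp=(\delta^2K/M)^{\frac{2r}{p+1}}+\sup_{t=1,2,\dots}\ \min\Big\{\big(\delta^2q^{1/t}\big)^{\frac{2r}{p+1/2}},\ \big(\delta^2q^{1/t}K^{\frac1{2(t-1)}}\big)^{\frac{2r}{p}}\Big\},
\end{equation}
where the second entry of the minimum is infinite for $t=1$. Assume, as in \cite{RP}, that $A$ has a wavelet-vaguelette decomposition and that $r\ge1/2$. We show that a polynomial-time estimator attains $\Rp$ up to an arbitrarily small power of $\max(M,\delta^{-2})$. We also show that estimators which are polynomials of logarithmic degree cannot improve on $\Rp$ by more than a polylogarithmic factor. The term with index $t$ is the price of learning the moments of order $2t$ of the unknown functions, and each $t$ is dominant in some range of $K$ and $M$.

The computational limits of clustering have been studied mainly for mixtures of $K$ Gaussians in $\RR^d$ with \emph{separated} centers. Even, Giraud and Verzelen \cite{EGV24,EGV25} found the low-degree threshold for $M\le dK$, where distance-based and spectral methods \cite{VW} suffice. Liu and Li \cite{LL} and Diakonikolas and Kane \cite{DK} cluster at nearly optimal separation by projecting tensor powers of the data, and Do and Dao \cite{DD} estimate the mixture density without separation. These three results use polynomially many observations and do not aim at the optimal exponent. The work closest to ours is that of Carpentier and Verzelen \cite{CVa,CVb,CVc}. They determined the low-degree threshold for orthogonal centers \cite{CVa}, and for random Gaussian centers when $K>d$ and $2\ln K/\ln d$ is not an integer \cite{CVc}. Their matching upper bounds are for those particular distributions of the centers. In \cite{CVc}, they show that symmetrized centers are harder, and conjecture that $K^3d$ observations suffice for every configuration at subpolynomial separation.

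Problem \eqref{model} needs more than these results provide. The supremum over a Sobolev ball includes arbitrary, unseparated centers and arbitrary class sizes. Moreover, the dimension is a frequency cut-off, so it can be on either side of $K$, and any polynomial loss in the sample size changes the rate. Our main technical result, Proposition~\ref{prop:up}, is a denoising bound for arbitrary centers and class sizes in every dimension. Its average over the objects matches the low-degree lower bound of Proposition~\ref{prop:low}, up to an arbitrarily small power of $\max(d,M)$. The estimator builds on the iterated projections of \cite{LL}. The sharp exponent comes from a spectral step adapted to strongly anisotropic noise, and from an entropy inequality that limits the growth of spaces of nearly symmetric tensors. A descent step removes the need for separation.

Section~\ref{sec:est} states the assumptions and constructs the estimator. Section~\ref{sec:err} contains the oracle inequality, the upper and lower bounds, and the comparison with the minimax rate. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:concl} draws conclusions. All proofs are in Section~\ref{sec:proofs}.

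\section{Assumptions and estimation}\label{sec:est}

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$. Matrices are in bold, with operator norm $\|\cdot\|_{op}$ and Frobenius norm $\|\cdot\|_F$. The orthogonal projection on a subspace $V$ is $\Pi_V$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. We write $a\lel b$ if $a\le C(\ln N)^Cb$, where $N$ is the size parameter introduced below. Running time is measured in real arithmetic. A Gaussian random number has unit cost, and a spectral or singular value decomposition has cost cubic in the size of the matrix.

\subsection{Reduction to the matrix model}

As in \cite{RP}, we assume that $A$ has a wavelet-vaguelette decomposition \cite{donoho}. That is, there are an orthonormal basis $\{\phi_j\}$ of $\mathcal H_1$, elements $\psi_j,\eta_j\in\mathcal H_2$ and numbers $\nu_j>0$ such that
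\begin{equation}\label{wvd}
A\phi_j=\nu_j^{-1}\eta_j,\quad A^*\psi_j=\nu_j^{-1}\phi_j,\quad
\Big\|\sum_ja_j\psi_j\Big\|\le C_\psi\|a\|,\quad \Big\|\sum_ja_j\eta_j\Big\|\le C_\eta\|a\|
\end{equation}
for all finite sequences $a$. The singular value decomposition of an injective compact operator is a special case. Put $\theta_{j,m}=\lan f_m,\phi_j\ran$.

Fix $\varkappa\ge1$. A finite set of indices $B$ is called a \emph{block} if $\nu_B:=\max_{j\in B}\nu_j\le\varkappa\min_{j\in B}\nu_j$. We write $\|f_m\|_B^2=\sum_{j\in B}\theta_{j,m}^2$. The vector $(\lan X_m,\psi_j\ran)_{j\in B}$ is Gaussian, with mean $(\theta_{j,m}/\nu_j)_{j\in B}$ and a known covariance matrix bounded by $\delta^2C_\psi^2\bI$. We add independent Gaussian noise that brings the covariance up to this bound, and divide by $\delta C_\psi$. With $d=|B|$, the result is
\begin{equation}\label{direct}
y_m=\mu_m+\xi_m\in\RR^d,\qquad \xi_m\ \mbox{i.i.d.}\ N(0,\bI_d),\qquad m\in[M],
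\end{equation}
where $\mu_{m,j}=\theta_{j,m}/(\delta C_\psi\nu_j)$.

Given a partition $\mathcal B$ of $[L_{\max}]$ into blocks, we estimate the vectors $\mu_m$ on each block by the procedure of Section~\ref{sec:alg} and set
\begin{equation}\label{fhat}
\hat f_m=\delta C_\psi\sum_{j\le L_{\max}}\nu_j\,\hat\mu_{m,j}\,\phi_j .
\end{equation}

\subsection{Assumptions}

Throughout, at most $K$ of the objects are distinct, and $n_m$ is the number of objects equal to the $m$-th one. The objects are the functions $f_m$ in model \eqref{model} and the vectors $\mu_m$ in model \eqref{direct}. Apart from \eqref{wvd}, the oracle inequality needs nothing else. For rates of convergence we assume, in addition, that
\begin{equation}\label{sob}
f_m\in\calS(r,\calA)=\Big\{\sum_j\theta_j\phi_j:\ \sum_jj^{2r}\theta_j^2\le\calA^2\Big\},\qquad \aleph_1j^\gamma\le\nu_j\le\aleph_2j^\gamma ,
\end{equation}
with $r\ge1/2$, $\gamma\ge0$ and positive $\aleph_1,\aleph_2$. In this case, the dyadic sets $\{L,\dots,2L-1\}$, $L=1,2,4,\dots$, are blocks with $\varkappa=2^\gamma\aleph_2/\aleph_1$.

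\subsection{Clustering and estimation}\label{sec:alg}

Consider model \eqref{direct}. Fix $\varepsilon\in(0,1)$, $\tau>0$ and $N\ge\max(d,M,3)$, and put
\[
T=\lceil3/\varepsilon\rceil,\qquad \ell=\lceil(C_1\ln N)^{C_1}\rceil,\qquad \alpha=(T^5\ln N)^{-1},
\]
where $C_1=C_1(T,\tau)$ is a large constant. We describe the estimator of $\mu_1$. The others are obtained by letting each object in turn play the role of the first one.

\medskip\noindent
{\bf Step 0: copies of the data.} We use the standard device of sample cloning (see, e.g., \cite{nem}). Let $g_{m,1},\dots,g_{m,Q}$ be independent $N(0,\bI_d)$ vectors with average $\bar g_m$. The vectors $Q^{-1/2}y_m+g_{m,i}-\bar g_m$ are jointly Gaussian and uncorrelated, so they are independent, with law $N(\bar\mu_m,\bI_d)$, where $\bar\mu_m=Q^{-1/2}\mu_m$. This gives $Q$ independent copies of the whole data set. Each operation below takes copies that have not been used before. We let $Q$ be the total number required, so that
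\begin{equation}\label{Q}
Q\le C\ell^2M^{1/T}.
\end{equation}

\noindent
{\bf Step 1: initial value.} Take three copies $x_m,x_m',x_m''$. Let $\hat c$ be the average of $x''_m$ over those $m$ for which $\lan x_m-x_1,x'_m-x'_1\ran\le2\sqrt{\ell d}$.

\medskip\noindent
{\bf Step 2: descent.} Repeat the following round $\lceil\ell M^{1/T}\rceil$ times. Subtract the current $\hat c$ from all copies used in the round, so that their means are $v_m=\bar\mu_m-\hat c$. For $s=1,\dots,T$, construct subspaces $W_s\subseteq V_s\subseteq(\RR^d)^{\otimes s}$ by (a)--(c). Then update $\hat c$ by (d).

\begin{itemize}
\item[(a)] \emph{Nearly symmetric tensors.} Put $V_1=\RR^d$. For $s\ge2$, let $\bF_i$ exchange the tensor factors $i$ and $i+1$, let $\bH_s=\sum_{i<s}(\bI-\bF_i)$, and let $\bJ$ be the projection on $W_{s-1}\otimes\RR^d$. Then $V_s$ is the span of the eigenvectors of $\bJ\bH_s\bJ$ in $W_{s-1}\otimes\RR^d$ with eigenvalues at most $\alpha$. If $V_s=\{0\}$, put $W_s=\{0\}$ and skip (b) and (c).

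\item[(b)] \emph{Screening.} A \emph{feature} of object $m$ is $z_m=\Pi_{V_s}(x_m^{(1)}\otimes\dots\otimes x_m^{(s)})$, formed from $s$ new copies. From $\ell$ independent pairs of features $(z_m,z_m')$, compute $a_m=\max|\lan z_m,z'_m\ran|$ and $b_m=\max\|z_m\|^2$. Put
\[
\mathcal I=\{m:\ a_m^2\le4\ell a_1^2,\ b_m\le4\ell b_1\},\qquad a=4\sqrt\ell\,a_1,\qquad b=16\ell\,b_1 .
\]

\item[(c)] \emph{Spectral step.} From three more features of each object, form the operators $\widehat\bB=\sum_{m\in\mathcal I}z_mz_m^\top$ and $\widehat\bS=\sum_{m\in\mathcal I}z'_m(z''_m)^\top$ on $V_s$. Put $\kappa=16\ell^2b$ and $\lambda=9\ell^2(a\sqrt M+b)$. For $j\ge0$, let $\bQ_j$ be the spectral projection of $\widehat\bB+\kappa\bI$ for the interval $[2^j\kappa,2^{j+1}\kappa)$. Let $\bP_j$ project on the left singular vectors of $\bQ_j\widehat\bS\bQ_j$ with singular values above $2\lambda$. Then $W_s$ is the range of $\sum_j\bP_j$.

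\item[(d)] \emph{Update.} Take new copies $x^{(1)},\dots,x^{(T)}$ of the first object. For $j\in[T]$, define a positive semidefinite $d\times d$ matrix $\bA_j$ by
\[
e^\top\bA_je=\Tr\Big[\Pi_{W_T}\Big(x^{(1)}x^{(1)\top}\otimes\dots\otimes x^{(j-1)}x^{(j-1)\top}\otimes ee^\top\otimes\bI_d^{\otimes(T-j)}\Big)\Big].
\]
For each $e$ in an orthonormal eigenbasis of $\bA_j$, chosen as a function of $\bA_j$ alone, record the pair $(e,w)$ with $w=\lan e,x^{(j)}\ran$. Do all this $\ell$ times, and select the recorded pair with the largest $|w|$. If $w^2\ge16\ell$, replace $\hat c$ by $\hat c+we$.
\end{itemize}

\noindent
{\bf Step 3: thresholding.} Let $e$ be a unit vector with $\hat c=\|\hat c\|e$, and let $w=\lan e,x_1\ran$ for a new copy $x_1$ with mean $\bar\mu_1$. Put $\hat\mu_1=\sqrt Q\,we$ if $w^2>4\ell$, and $\hat\mu_1=0$ otherwise.

\begin{remark}[The role of the steps]
The space $W_s$ is meant to have dimension about $K$ or less, and nearly to contain $v_1^{\otimes s}$. Searching for it in all of $W_{s-1}\otimes\RR^d$, as in \cite{LL,DK}, means paying for $Kd$ noise dimensions. Part (a) reduces this number to about $K^{s/(s-1)}$. The noise in the features can be very anisotropic, so part (c) discards the off-diagonal blocks $\bQ_i\widehat\bS\bQ_j$, which may be too noisy. Part (d) uses the data of the object itself to extract from $W_T$ a direction correlated with $v_1$. It is related to the reweighting used in tensor decomposition \cite{BKS}. No partition of the objects is ever formed.
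\end{remark}

\section{Estimation error}\label{sec:err}

\subsection{The oracle inequality}

For $d\ge1$, put $d_1=d$ and $d_t=\min(d,K^{1/(t-1)})$ for integers $t\ge2$. The error for a class of size $n$ is governed by
\begin{equation}\label{E}
\calE(d,n)=\frac dn+\sup_{t\ge1}\ \sqrt{d_t}\ \min\Big(1,\frac{\sqrt M}{n}\Big)^{1/t}.
\end{equation}
The term $d/n$ is the error of averaging over a known class. Letting $t\to\infty$ shows that $\calE(d,n)\ge1$.

\begin{proposition}\label{prop:up}
In model \eqref{direct} with at most $K$ distinct means, with probability at least $1-N^{-\tau}$,
\[
\|\hat\mu_m-\mu_m\|^2\le\min\big\{\|\mu_m\|^2,\ CN^\varepsilon\,\calE(d,n_m)\big\}\quad\mbox{for all }m\in[M].
\]
The running time is at most $CN^{C_0}$. Here $C$ depends only on $\varepsilon$ and $\tau$, and $C_0$ is an absolute constant.
\end{proposition}

\begin{theorem}\label{th:oracle}
Let \eqref{wvd} hold, let at most $K$ of the $f_m$ be distinct, and let $N\ge\max(L_{\max},M,3)$. Compute \eqref{fhat} using the parameters $\varepsilon$ and $\tau+1$ on each block. Then, with probability at least $1-N^{-\tau}$, for all $m\in[M]$,
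\begin{equation}\label{oracle}
\|\hat f_m-f_m\|^2\le\sum_{B\in\mathcal B}\min\Big\{\varkappa^2\|f_m\|_B^2,\ CN^\varepsilon\delta^2\nu_B^2\,\calE(|B|,n_m)\Big\}+\sum_{j>L_{\max}}\theta_{j,m}^2 ,
\end{equation}
where $C$ depends only on $\varepsilon$, $\tau$ and $C_\psi$. The running time is at most $CN^{C_0}$ with an absolute constant $C_0$.
\end{theorem}

The estimator uses neither $K$ nor the class sizes, and the bound for $f_m$ does not involve the smoothness of the other functions.

\begin{remark}[Gaussian mixtures]
Let $2\le d\le K$, let all classes have size of order $M/K$, and put $t_0=\lfloor\ln K/\ln d\rfloor+1$. Then $d_t^t\le\max(d^{t_0},K^{1+1/t_0})$ for every $t$. Hence $\calE(d,n_m)\lesssim1$ once
\[
M\ge K^2\max(d^{t_0},K^{1+1/t_0}).
\]
If the squared distances between distinct centers exceed a large multiple of $N^\varepsilon$, then single linkage applied to the $\hat\mu_m$ recovers the classes, whatever the configuration. This sample size never exceeds the value $K^3d$ conjectured in \cite{CVc}, and is smaller unless $\ln K/\ln d$ is an integer.
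\end{remark}

\subsection{The upper bounds for the estimation error}

Under \eqref{sob}, we use dyadic blocks. We let $L_{\max}$ be the smallest number of the form $2^i-1$ that is at least $\delta^{-2}$, and take $N=\max(M,L_{\max})$ and $\tau=2$. To control the expected loss, we project each $\hat f_m$ on the ball of radius $1/\delta$.

\begin{theorem}\label{th:up}
Let \eqref{wvd} and \eqref{sob} hold, $2\le K\le M$ and $\delta\le\min(1/2,1/\calA)$. Whenever at most $K$ of the $f_m$ are distinct,
\[
\EE R(f,\hat f)\le CN^{2\varepsilon}\,\Rp ,
\]
where $\Rp$ is given by \eqref{Rpoly} and $C$ does not depend on $f$, $\delta$, $K$ or $M$.
\end{theorem}

The estimator does not use $r$ or $\calA$. Since $\varepsilon$ is arbitrary, the exponent of $\Rp$ is approached as closely as desired when $M$ is bounded by a power of $1/\delta$.

\subsection{The low-degree lower bounds for the risk}

An estimator $\tilde f$ has \emph{degree at most $D$} if every $\lan\tilde f_m,\phi_j\ran$ is a polynomial of degree at most $D$ in finitely many observed functionals $\lan X_{m'},\psi\ran$, $m'\in[M]$, $\psi\in\mathcal H_2$. This framework is due to Schramm and Wein \cite{SchW}; it was applied to nonparametric rates, for graphons, in \cite{LG}. The bounds below concern Bayes risks, so the polynomial may be tailored to the prior.

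\begin{proposition}\label{prop:low}
Let $2\le K\le M$, $d\ge1$, $D\ge1$ and $\varrho>0$. There is a prior on $(\mu_1,\dots,\mu_M)$, under which at most $K$ of the vectors are distinct and $\|\mu_m\|\le\varrho$ for all $m$, with the following property. In model \eqref{direct}, every estimator whose entries are polynomials of degree at most $D$ satisfies
\[
M^{-1}\sum_{m}\EE\|\tilde\mu_m-\mu_m\|^2\ge c\,\min\big\{\varrho^2,\ D^{-11}\calE(d,M/K)\big\},
\]
where $c>0$ is an absolute constant.
\end{proposition}

\begin{theorem}\label{th:low}
Let \eqref{wvd} hold, $2\le K\le M$ and $D\ge1$.
\begin{itemize}
\item[(i)] For every block $B$ and every $\varrho>0$, there is a prior under which at most $K$ of the $f_m$ are distinct, $\|f_m\|=\|f_m\|_B\le\varrho$, and every estimator of degree at most $D$ satisfies
\[
\EE R(f,\tilde f)\ge c\,\min\big\{\varrho^2,\ D^{-11}\delta^2\nu_B^2\,\calE(|B|,M/K)\big\},\qquad c=c(\varkappa,C_\eta)>0 .
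\]
\item[(ii)] If the $\nu_j$ satisfy \eqref{sob} and $\delta\le1$, there is a prior under which at most $K$ of the $f_m$ are distinct, all of them lie in $\calS(r,\calA)$, and every estimator of degree at most $D$ satisfies
\[
\EE R(f,\tilde f)\ge c\,D^{-11}\Rp ,
\]
where $c>0$ does not depend on $\delta$, $K$, $M$ or $D$.
\end{itemize}
\end{theorem}

Part (i) matches each block term of \eqref{oracle} for classes of average size, without any growth condition on the $\nu_j$. Part (ii) matches Theorem~\ref{th:up} for all $D=N^{o(1)}$.

\subsection{The advantage of clustering}

Let $\delta\to0$ with $K\asymp\delta^{-\beta}$ and $M\asymp\delta^{-u}$, where $0<\beta\le u$ are fixed. Write $x\ll y$ if $x/y\lesssim\delta^c$ for some $c>0$. Put $L_0=\delta^{-2/p}$. This is the frequency cut-off that corresponds to the best rate $\delta^{4r/p}$.

\begin{corollary}\label{cor}
In this regime, the rates \eqref{Rstat} and \eqref{Rpoly} compare as follows.
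\begin{itemize}
\item[(i)] $\Rp\ll\delta^{4r/(p+1)}$ if and only if $K\ll M$.
\item[(ii)] If $K\delta^{-1/(p+1/2)}\ll M\le K^2$, then $\Rs\ll\Rp\asymp\delta^{4r/(p+1/2)}$.
\item[(iii)] $\Rs\asymp\delta^{4r/p}$ if and only if $M\gtrsim KL_0$. In contrast, $\Rp\asymp\delta^{4r/p}$ if and only if
\begin{equation}\label{Mpoly}
M\gtrsim K^2\max\big(L_0^{t_0},\ K^{1+1/t_0}\big),\qquad t_0=\lfloor\beta p/2\rfloor+1 .
\end{equation}
\item[(iv)] For each $t\ge1$, there is a nonempty open set of pairs $(\beta,u)$ on which the term with index $t$ in \eqref{Rpoly} exceeds all other terms by a power of $1/\delta$.
\end{itemize}
\end{corollary}

In the range of part (ii), additional objects do not improve $\Rp$ at all. The value at which it stalls is the squared minimax separation rate for signal detection in the same inverse problem \cite{ISS}.

\section{An example}\label{sec:ex}

Take periodic convolution with the double exponential kernel, which is the moderately ill-posed example of \cite{RP} and has $\gamma=2$. Let $r=1$, so that $p=6$, and let $K\asymp\delta^{-1/2}$ and $M\asymp\delta^{-u}$. Separate estimation has rate $\delta^{4/7}$. The minimax exponent is $\min\{(2u+3)/7,\,2/3\}$, and it reaches $2/3$ at $u=5/6$. Table~\ref{tab} evaluates \eqref{Rpoly}. The same exponent is now reached only at $u=7/4$, that is, with $K^{7/2}$ objects instead of $K^{5/3}$.

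\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|}
\hline
Range of $u$ & Exponent of $\delta$ in $\Rp$ & Dominant term of \eqref{Rpoly}\\
\hline
$[1/2,\ 17/26]$ & $(2u+3)/7$ & averaging within classes\\
$[17/26,\ 1]$ & $8/13$ & first entry, with $q\asymp1$\\
$[1,\ 29/20]$ & $(u+7)/13$ & $t=2$, first entry\\
$[29/20,\ 7/4]$ & $(4u+41)/72$ & $t=3$, second entry\\
$[7/4,\ \infty)$ & $2/3$ & the limit $t\to\infty$\\
\hline
\end{tabular}
\caption{The rate $\Rp$ for $r=1$, $\gamma=2$, $K\asymp\delta^{-1/2}$ and $M\asymp\delta^{-u}$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

Consider a moderately ill-posed problem over a Sobolev ball, with $K$ and $M$ growing as powers of $1/\delta$. Whenever clustering improves the minimax exponent, it also improves the exponent attained in polynomial time. The sizes of the two improvements can differ. The minimax rate moves from the denominator $p+1$ to $p$ as soon as an average class has $L_0$ members. The rate $\Rp$ goes no further than $p+1/2$ while $M\le K^2$, and reaches $p$ only at the sample size \eqref{Mpoly}, which exceeds $K^3$. For severely ill-posed problems over Sobolev balls there is no such gap in this regime, because separate estimation already has the minimax order \cite{RP}.

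The results have three limitations. First, the upper bounds lose an arbitrarily small power of $N$, so they do not determine logarithmic factors. Second, the constants and the running time are large, and we make no claim about performance at moderate sample sizes. Third, Theorem~\ref{th:low} concerns polynomial estimators, a class to which our estimator does not itself belong. Reading it as a limit for all polynomial-time algorithms relies on the low-degree heuristic, which has counterexamples in other models; see \cite{HW} and the discussion in \cite{CVc}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the oracle inequality}

We say that a statement holds \emph{with high probability} (w.h.p.) if, given all copies used earlier, it fails with probability at most $N^C\exp(-c\ell^c)$, where $c$ and $C$ depend only on $T$. At most $(\ell N)^C$ such statements are used over all objects and rounds. If $C_1$ is large, they therefore hold simultaneously with probability at least $1-N^{-\tau}$. The constants in $\lel$ depend only on $T$ and $\tau$.

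A \emph{polynomial vector} is a random vector of dimension at most $N^T$ whose coordinates are polynomials of degree at most $2T$ in jointly Gaussian variables. The following three lemmas are proved in Section~\ref{sec:suppl}.

\begin{lemma}\label{lem:conc}
(i) If $U$ is a polynomial vector, then w.h.p.\ $\|U\|^2\le\ell\,\EE\|U\|^2$. Also, w.h.p., the maximum of $\|U\|^2$ over $\ell$ independent copies lies between $\EE\|U\|^2/4$ and $\ell\,\EE\|U\|^2$.

(ii) Let $(U_m,U'_m)$ be at most $M$ independent pairs of polynomial vectors, where $U'_m$ has the same law as $U_m$. If $\EE\|U_m\|^2\le\sigma_1$ for all $m$ and $\|\sum_m\EE U_mU_m^\top\|_{op}\le\sigma_2$, then w.h.p.
\[
\Big\|\sum_m\big(U_mU_m'^\top-\EE U_mU_m'^\top\big)\Big\|_{op}\le\ell\,(\sqrt{\sigma_1\sigma_2}+\sigma_1).
\]
\end{lemma}

\begin{lemma}\label{lem:sym}
For $2\le s\le T$ and any subspace $W_{s-1}$, the space $V_s$ of part (a) satisfies
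\[
\dim V_s\le3\,(2\dim W_{s-1})^{s/(s-1)} .
\]
Moreover, for every unit vector $e\in\RR^d$,
\[
\|(\bI-\Pi_{V_s})e^{\otimes s}\|^2\le(1+2T/\alpha)\,\|(\bI-\Pi_{W_{s-1}})e^{\otimes(s-1)}\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:pca}
Condition on $\hat c$ and $V_s$, and let $\bC_1=\EE z_1z_1^\top$. Then w.h.p.
\[
\dim W_s\lel\min(K,\sqrt M),\qquad
n_1\,\|(\Pi_{V_s}-\Pi_{W_s})v_1^{\otimes s}\|^2\lel\sqrt M\,\|\bC_1\|_F+\Tr\bC_1 .
\]
\end{lemma}

\noindent{\bf Proof of Proposition~\ref{prop:up}.}
It suffices to treat the first object. Write $n=n_1$, $\calE=\calE(d,n)$, $v=\bar\mu_1-\hat c$ and $\rho=\|v\|$.

\medskip\noindent\emph{The initial value.}
Let $\Delta_m=\|\bar\mu_m-\bar\mu_1\|$. For $m\ne1$, the statistic in Step~1 has mean $\Delta_m^2$ and variance $4(\Delta_m^2+d)$. By Lemma~\ref{lem:conc}(i), w.h.p.\ it is within $2\sqrt{\ell(\Delta_m^2+d)}$ of its mean. Hence the selected set contains the class of the first object, and each of its members has $\Delta_m^2\le8\sqrt{\ell d}+4\ell$. The third copy is independent of this set, so w.h.p.
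\begin{equation}\label{init}
\rho^2\le C\ell\,(\sqrt d+d/n).
\end{equation}

\noindent\emph{A round does not increase the error.}
In part (d), each recorded $e$ is independent of the corresponding $x^{(j)}$. So w.h.p.\ $|w-\lan e,v\ran|\le\sqrt\ell$ for all recorded pairs. If an update is made, then $|w|\ge4\sqrt\ell$ and
\begin{equation}\label{descent}
\|v-we\|^2\le\rho^2-w^2+2|w|\sqrt\ell\le\rho^2-w^2/2 .
\end{equation}

\noindent\emph{The space $W_T$ nearly contains $v^{\otimes T}$.}
Suppose that $n\ge\sqrt M$ and that $\rho^2\ge\calE$ at the start of a round. By Lemmas~\ref{lem:sym} and~\ref{lem:pca}, $\dim V_s\lel\min(K,\sqrt M)^{s/(s-1)}$ for $s\ge2$. Since $s/(s-1)$ decreases in $s$, the numbers $\pi_i=\min(d^i,\dim V_s)$ satisfy
\begin{equation}\label{dims}
\pi_0\le1,\qquad\pi_1\le d,\qquad\pi_i\lel\min(d_i^i,M)\quad\mbox{for }2\le i\le s .
\end{equation}
The factors of a feature are independent, so $\bC_1=\Pi_{V_s}(\bI_d+vv^\top)^{\otimes s}\Pi_{V_s}$. Expand the tensor power into $2^s$ terms. A term with $i$ identity factors is $\rho^{2(s-i)}$ times a projection of rank $d^i$. The compression of this projection to $V_s$ has rank at most $\pi_i$ and norm at most one. Hence
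\[
\|\bC_1\|_F\le\sum_{i=0}^s\binom si\rho^{2(s-i)}\sqrt{\pi_i},\qquad
\Tr\bC_1\le\sum_{i=0}^s\binom si\rho^{2(s-i)}\pi_i .
\]
For $i\ge2$, \eqref{dims} gives $\pi_i\lel\sqrt{Md_i^i}$. Since $n\ge\sqrt M$, definition \eqref{E} gives $\sqrt{Md_i^i}/n\le\calE^i$ for all $i\ge1$. Lemma~\ref{lem:pca} now yields
\[
\frac{\|(\Pi_{V_s}-\Pi_{W_s})v^{\otimes s}\|^2}{\rho^{2s}}
\lel\frac{\sqrt M}n+\frac d{n\rho^2}+\sum_{i=1}^s\frac{\sqrt{Md_i^i}}{n\rho^{2i}}
\lel\frac{\sqrt M}n+\frac{\calE}{\rho^2}.
\]
Put $\iota_s=\rho^{-2s}\|(\bI-\Pi_{W_s})v^{\otimes s}\|^2$ and $\iota_0=0$. By the last display and Lemma~\ref{lem:sym},
\[
\iota_s\lel\iota_{s-1}+\sqrt M/n+\calE/\rho^2 .
\]
As $T$ is a constant, there is a number $\ell_*$ with $1\le\ell_*\lel1$ such that, w.h.p.,
\begin{equation}\label{half}
n\ge\ell_*\sqrt M\ \mbox{ and }\ \rho^2\ge\ell_*\calE\quad\Longrightarrow\quad\|\Pi_{W_T}v^{\otimes T}\|^2\ge\rho^{2T}/2 .
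\end{equation}

\noindent\emph{Progress in one round.}
One always has $\dim W_s\le2M$. Indeed, the range of $\sum_{j\ge1}\bQ_j$ lies in that of $\widehat\bB$, and the rank of $\bP_0$ is at most that of $\widehat\bS$.

In one repetition of part (d), put $Z_0=\dim W_T$ and $Z_j=x^{(j)\top}\bA_jx^{(j)}$. Then $\Tr\bA_j=Z_{j-1}$. Expanding $x^{(j)}$ in the eigenbasis of $\bA_j$ gives $Z_j\le w^2Z_{j-1}$, where $w$ is the value finally selected. Thus $Z_T\le2Mw^{2T}$ in every repetition. On the other hand,
\[
Z_T=\|\Pi_{W_T}(x^{(1)}\otimes\dots\otimes x^{(T)})\|^2,\qquad\EE Z_T\ge\|\Pi_{W_T}v^{\otimes T}\|^2 .
\]
Under the conditions in \eqref{half}, Lemma~\ref{lem:conc}(i) shows that w.h.p.\ $Z_T\ge\rho^{2T}/8$ in some repetition. Therefore $w^2\ge\rho^2(16M)^{-1/T}\ge\rho^2M^{-1/T}/4$. If also $\rho^2\ge64\ell M^{1/T}$, the update is made. By \eqref{descent}, it multiplies $\rho^2$ by at most $1-M^{-1/T}/8$.

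\medskip\noindent\emph{The final error.}
Suppose first that $n\ge\ell_*\sqrt M$. If $\rho^2$ stayed above $\max(\ell_*\calE,64\ell M^{1/T})$ in all rounds, then by \eqref{init} it would end below $C\ell d\exp(-\ell/8)\le1$, which is a contradiction. Suppose next that $n<\ell_*\sqrt M$. The term $t=1$ in \eqref{E} gives $\sqrt d\le\ell_*\calE$, so \eqref{init} already gives $\rho^2\lel\calE$. The error never increases, and so in both cases Step~2 ends with $\rho^2\lel M^{1/T}\calE$.

In Step~3, w.h.p.\ $|w-\lan e,\bar\mu_1\ran|\le\sqrt\ell$. The thresholded value of $w$ is then within $\min(|\lan e,\bar\mu_1\ran|,3\sqrt\ell)$ of $\lan e,\bar\mu_1\ran$. The component of $\bar\mu_1$ orthogonal to $e$ has norm at most $\rho$. Hence
\[
\|\hat\mu_1-\mu_1\|^2\le\min\{\|\mu_1\|^2,\ Q(\rho^2+9\ell)\}.
\]
By \eqref{Q}, the second entry is $\lel M^{2/T}\calE$. Since $2/T<\varepsilon$, it is at most $CN^\varepsilon\calE$.

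\medskip\noindent\emph{Running time.}
As in \cite{LL}, high-order tensors are never written out. Put $W_0=\RR$, and store an orthonormal basis of $W_s$ through its coordinates in $W_{s-1}\otimes\RR^d$. The projection of a product tensor is then computed one factor at a time. We have $\bH_s=\bH_{s-1}\otimes\bI_d+\bI-\bF_{s-1}$. So the compression of $\bH_s$ is obtained from that of $\bH_{s-1}$ and from the action of $\bF_{s-1}$ on $W_{s-2}\otimes\RR^d\otimes\RR^d$. The partial trace of $\Pi_{W_T}$ over the last $T-j$ factors is supported on $W_j$. It is computed by downward recursion in $j$, and it gives $\bA_j$. All matrices involved have size at most $2Md^2$, and $\ell\le CN$. The bound $CN^{C_0}$ follows. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:oracle}.}
There are at most $N$ blocks, so the conclusion of Proposition~\ref{prop:up} holds on all of them with probability at least $1-N^{-\tau}$. Restriction to a block can only merge classes, and $\calE(d,n)$ is nonincreasing in $n$. On a block $B$,
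\[
\|\hat f_m-f_m\|_B^2\le\delta^2C_\psi^2\nu_B^2\|\hat\mu_m-\mu_m\|^2,\qquad\delta^2C_\psi^2\nu_B^2\|\mu_m\|^2\le\varkappa^2\|f_m\|_B^2 .
\]
Summation over the blocks gives \eqref{oracle}. \qed

\subsection{Proof of the upper bounds for the error}

We first show that, for $\delta\le1$,
\begin{equation}\label{supL}
\sup_{L=1,2,4,\dots}\min\big\{L^{-2r},\ \delta^2L^{2\gamma}\calE(L,M/K)\big\}\asymp\Rp .
\end{equation}
Since $\calE(L,n)\le\calE(2L,n)\le2\calE(L,n)$, we may let $L$ range over all real numbers $L\ge1$. We may also treat the terms of \eqref{E} separately. For each term, the supremum is attained where the decreasing function $L^{-2r}$ meets the nondecreasing second entry. For the term $LK/M$, this happens at $L=(\delta^2K/M)^{-1/(p+1)}$. For the term with index $t$, it happens at the larger of
\[
(\delta^2q^{1/t})^{-1/(p+1/2)}\qquad\mbox{and}\qquad\big(\delta^2q^{1/t}K^{\frac1{2(t-1)}}\big)^{-1/p},
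\]
the second being absent for $t=1$. These meeting points are at least one. Substituting them into $L^{-2r}$ gives \eqref{supL}. Letting $t\to\infty$ also shows that $\Rp\ge\delta^{4r/p}\ge\delta^2$.

\medskip\noindent{\bf Proof of Theorem~\ref{th:up}.}
We have $M^{-1}\sum_mn_m^{-1}\le K/M$, and the function $x\mapsto\min(1,x\sqrt M)^{1/t}$ is concave and nondecreasing. The terms of \eqref{E} with $t>T$ are at most $K^{1/(2T)}$. Bounding the maximum over $t\le T$ by a sum and using Jensen's inequality, we get
\[
M^{-1}\sum_m\calE(L,n_m)\le\big(T+K^{1/(2T)}\big)\,\calE(L,M/K).
\]
On the block $B=\{L,\dots,2L-1\}$, one has $\|f_m\|_B^2\le\calA^2L^{-2r}$ and $\nu_B\lesssim L^\gamma$. There are $O(\ln N)$ blocks. The last term in \eqref{oracle} is at most $\calA^2\delta^{4r}\le\calA^2\delta^{4r/p}$, because $p\ge1$. Hence, on the event of Theorem~\ref{th:oracle}, \eqref{supL} gives $R(f,\hat f)\le CN^{2\varepsilon}\Rp$.

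The final projection does not increase the error, since $\|f_m\|\le\calA\le1/\delta$. It also ensures that $R(f,\hat f)\le4\delta^{-2}$ always. So the complementary event contributes at most $4\delta^{-2}N^{-2}\le4\delta^2\le4\Rp$ to the expectation. \qed

\subsection{Proofs of the low-degree lower bounds}

Fix positive integers $k,n,d,t$ and a number $\omega>0$. Divide $(k+1)n$ objects uniformly at random into groups $G_0,\dots,G_k$ of size $n$. Let $c_0,\dots,c_k$ be independent and uniform on $\{-1,1\}^d$, and let $\varsigma_m$ be independent uniform signs. For $m\in G_l$, put
\begin{equation}\label{prior}
s_m=\varsigma_mc_l,\qquad y_m=\omega s_m+\xi_m .
\end{equation}
The signs remove the odd moments, as in \cite{CVa,CVc}.

\begin{lemma}\label{lem:ld}
Let $k\ge D$ and $\chi=(\exp(4\omega^2)-1)/4$. Suppose that $Dd\chi^2\le1/2$ and
\[
\Gamma:=\frac{8D^{10}}k\Big[\sum_{i=1}^{t-1}(Dd)^i+n\sum_{i\ge t}(Dd\chi^2)^i\Big]\le\frac12 .
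\]
Then every polynomial $P$ of degree at most $D$ in the data \eqref{prior} satisfies $(\EE[P\,s_{1,1}])^2\le4\chi\,\EE P^2$.
\end{lemma}

\begin{proof}
We construct a random variable $\Psi$ such that $\EE[P\Psi]=\EE[Ps_{1,1}]$ and $\EE\Psi^2\le4\chi$. This is the approach of Sohn and Wein \cite{SohnW}. Testing low-order terms against the centers and high-order terms against the noise is also the strategy of \cite{CVc}, where the centers are Gaussian and the target is the indicator that two objects share a class. Here the prior must be bounded and the target is a mean, and we find $\Psi$ by inverting a formal power series.

Averaging $P$ over the permutations of the objects $m\ge2$ preserves $\EE[Ps_{1,1}]$ and does not increase $\EE P^2$. So we assume that $P$ is symmetric in these objects. We may then fix the partition, with $1\in G_0$. The function $F(s)=\EE[P\mid s]$ is a multilinear polynomial of degree at most $D$ in the signs $s_{m,j}$, with the same symmetry. For $S\subseteq[d]$ and a vector $c$, write $c^S=\prod_{j\in S}c_j$, and let $\partial_S$ denote differentiation in the coordinates in $S$. A set is called even or odd according to its cardinality.

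\medskip\noindent\emph{Test functions.}
Put $w_{m,j}=\frac12s_{m,j}\{1-\exp(-2\omega s_{m,j}y_{m,j})\}$. The exponential is the likelihood ratio for reversing the sign $s_{m,j}$. Hence, given all latent signs, the $w_{m,j}$ are independent with mean zero and variance $\chi$. Moreover, multiplying $P$ by a product of distinct $w_{m,j}$ has the effect of differentiating its conditional mean $F$ in the corresponding variables $s_{m,j}$.

For a nonempty even set $S$ and $l\in[k]$, define
\[
g_{l,S}=c_l^S\quad\mbox{if }|S|<2t,\qquad g_{l,S}=\sum_{m\in G_l}w_m^S\quad\mbox{if }|S|\ge2t .
\]
For fixed $l$, these variables are centered and orthogonal. Their variances are $\sigma_S^2=1$ and $\sigma_S^2=n\chi^{|S|}$, respectively. Different groups are independent. For an odd set $S_0$ and nonempty even sets $S_1,\dots,S_a$, where $0\le a\le k$, put
\[
U_{S_0,\dots,S_a}=\frac{w_1^{S_0}}{(k)_a}\sum_{l_1,\dots,l_a\in[k]\ {\rm distinct}}\ \prod_{i=1}^ag_{l_i,S_i},\qquad(k)_a=k(k-1)\cdots(k-a+1).
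\]
By the differentiation rule, $\EE[P\,U_{S_0,\dots,S_a}]$ is a linear functional of $F$. We denote it by $\mathcal L_{S_0,\dots,S_a}(F)$.

\medskip\noindent\emph{Generating functions.}
Introduce indeterminates $x'_S$, $S\subseteq[d]$, and $x_S$, $\emptyset\ne S\subseteq[d]$, and put
\[
\Phi(s)=\Big(\sum_Sx'_Ss_1^S\Big)\prod_{m\ge2}\Big(1+\frac1n\sum_{S\ne\emptyset}x_Ss_m^S\Big).
\]
The \emph{weight} of a monomial in the indeterminates is the total size of its index sets. The coefficients of the monomials of weight at most $D$ in $\Phi$ span all possible $F$. We apply the functionals to $\Phi$ coefficient by coefficient.

Averaging over the signs $\varsigma_m$ removes $x_S$ with $S$ odd, and $x'_S$ with $S$ even, from $\EE[\Phi s_{1,1}]$ and from every $\mathcal L_{S_0,\dots,S_a}(\Phi)$. One indeterminate remains for each nonempty $S$, so we drop the primes. Let $c$ be uniform on $\{-1,1\}^d$. Let $x_{\rm ev}(c)$ and $x_{\rm od}(c)$ be the sums of $x_Sc^S$ over the nonempty even sets and over the odd sets. Define the formal power series
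\[
Y=1+x_{\rm ev}(c)/n,\qquad Z=\EE Y^n,\qquad h=\EE\big[c^{\{1\}}x_{\rm od}(c)\,Y^{n-1}\big],
\]
\[
\zeta_S=\begin{cases}
Z^{-1}\,\EE[c^SY^n],&S\mbox{ even},\ 0<|S|<2t,\\
Z^{-1}\,\EE[(\partial_Sx_{\rm ev})(c)\,Y^{n-1}],&S\mbox{ even},\ |S|\ge2t,\\
\EE[(\partial_Sx_{\rm od})(c)\,Y^{n-1}],&S\mbox{ odd}.
\end{cases}
\]
Independence of the groups gives
\begin{equation}\label{gf}
\EE[\Phi\,s_{1,1}]=Z^kh,\qquad\mathcal L_{S_0,\dots,S_a}(\Phi)=Z^k\,\zeta_{S_0}\zeta_{S_1}\cdots\zeta_{S_a}.
\end{equation}

\noindent\emph{Inversion.}
For a series $g$, let $g[S_1,\dots,S_a]$ be its mixed derivative at zero in $x_{S_1},\dots,x_{S_a}$. Let $\oplus$ denote symmetric difference. The definitions give the following facts.
\begin{itemize}
\item[(1)] $\zeta_S$ equals $x_S$ plus terms of degree at least two, and $\zeta_S[S_1,\dots,S_a]=0$ unless $S_1\oplus\dots\oplus S_a=S$. Each monomial of $\zeta_S$ has no odd index if $S$ is even, and exactly one if $S$ is odd.
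\item[(2)] $|h[S_1,\dots,S_a]|\le1$. This derivative vanishes unless the tuple is \emph{admissible}, meaning that $S_1\oplus\dots\oplus S_a=\{1\}$ and exactly one $S_i$ is odd.
\item[(3)] $|\zeta_S[S_1,\dots,S_a]|\le a^{a+1}\le D^{3(a-1)}$ for $1\le a\le D$.
\end{itemize}
To verify (3), note that the derivatives of order $i$ of the expectations in $\zeta_S$ are at most $i$ in absolute value, and those of $Z$ are at most one. The derivatives of order $i$ of $Z^{-1}$ are therefore bounded by the number $o_i\le i^i$ of ordered partitions of $[i]$. Leibniz' rule gives the bound $\sum_{i\ge1}\binom ai\,i\,o_{a-i}\le a\,o_a$.

By (1), the substitution $x\mapsto\zeta(x)$ is formally invertible, so $h=\Upsilon\circ\zeta$ for a unique series $\Upsilon$. The chain rule reads
\[
h[S_1,\dots,S_a]=\sum_{\mathcal P}\Upsilon[(S_E)_{E\in\mathcal P}]\prod_{E\in\mathcal P}\zeta_{S_E}[(S_i)_{i\in E}],\qquad S_E=\bigoplus_{i\in E}S_i .
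\]
The sum is over the partitions $\mathcal P$ of $[a]$ for which all $S_E$ are nonempty. The partition into singletons contributes $\Upsilon[S_1,\dots,S_a]$. By (1), (2) and induction on $a$, this derivative vanishes unless the tuple is admissible. The same induction gives
\begin{equation}\label{coef}
|\Upsilon[S_1,\dots,S_a]|\le(2D^5)^{a-1},\qquad1\le a\le D .
\end{equation}
Indeed, the case $a=1$ is (2). There are at most $\binom a2^j\le(D^2/2)^j$ partitions into $a-j$ parts. So, for $a\ge2$, the left-hand side is at most
\[
1+\sum_{j=1}^{a-1}(D^5/2)^j(2D^5)^{a-1-j}\le1+\tfrac13(2D^5)^{a-1}\le(2D^5)^{a-1}.
\]

\noindent\emph{The variable $\Psi$.}
Put
\[
\Psi=\sum_{a\ge0}\frac1{a!}\sum_{S_0,\dots,S_a}\Upsilon[S_0,\dots,S_a]\,U_{S_0,\dots,S_a},
\]
where the inner sum is over the admissible tuples with $S_0$ odd and $\sum_i|S_i|\le D$. In particular, $a\le D/2\le k/2$. By (1), every monomial of $\zeta_{S_0}\cdots\zeta_{S_a}$ has weight at least $\sum_i|S_i|$. The omitted terms of the Taylor expansion of $h=\Upsilon\circ\zeta$ thus do not affect the monomials of weight at most $D$. Now \eqref{gf} gives $\EE[P\Psi]=\EE[Ps_{1,1}]$.

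By orthogonality and the symmetry of the derivatives,
\[
\EE\Psi^2=\sum_{a\ge0}\frac1{a!\,(k)_a}\sum_{S_0,\dots,S_a}\Upsilon[S_0,\dots,S_a]^2\,\chi^{|S_0|}\prod_{i=1}^a\sigma_{S_i}^2 .
\]
We count the tuples with $|S_0|=2i_0+1$ and $|S_l|=2i_l$ for $l\ge1$. Put $I=i_0+\dots+i_a$. List the elements of all the sets and append the symbol $1$. In this list of length $2I+2$, every symbol occurs an even number of times, so the positions can be matched in pairs with equal symbols. There are $(2I+1)!!\le D^I$ matchings, and at most $d^I$ choices of symbols for each. Hence there are at most $(Dd)^I$ such tuples. Using \eqref{coef} and $(k)_a\ge(k/2)^a$, we obtain
\[
\EE\Psi^2\le\chi\sum_{i_0\ge0}(Dd\chi^2)^{i_0}\sum_{a\ge0}\Gamma^a\le4\chi .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:low}.}
Two bounds hold for all estimators. Both use the fact that a uniform sign, observed in Gaussian noise at a bounded signal-to-noise ratio, has mean squared error bounded away from zero. First, let the $\mu_m$ be independent uniform signs times a fixed vector of norm $\min(\varrho,1)$. This gives the lower bound $c\min(\varrho^2,1)$. Second, take $K$ known classes of sizes at most $2M/K$. Let the coordinates of their centers be independent uniform signs times $\min(\varrho^2/d,K/M)^{1/2}$. This gives the lower bound $c\min(\varrho^2,dK/M)$.

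Put $\Lambda=640D^{11}$ and $\calE_t=\sqrt{d_t}\,q^{1/t}$. It remains to find, for any given $t$, a prior that gives the bound $c\min(\varrho^2,\calE_t/\Lambda)$. If $d_t<\Lambda$, then $\calE_t\le\sqrt\Lambda$, and the first prior suffices. If $K<\Lambda\le d_t$, then $t=1$ and
\[
\calE_1\le K\sqrt{d/M}\le\sqrt\Lambda\,\max(1,dK/M),
\]
so one of the two priors suffices. We may therefore assume that $K\ge\Lambda$ and $d_t\ge\Lambda$. Put
\[
k=\Big\lfloor\frac{K-1}2\Big\rfloor-1,\quad n=\Big\lfloor\frac M{k+1}\Big\rfloor,\quad d'=\Big\lfloor\frac{d_t}\Lambda\Big\rfloor,\quad
\omega^2=\min\Big\{\frac{\varrho^2}{d'},\ \frac{q^{1/t}}{2\sqrt{\Lambda d'}}\Big\}.
\]
Use the prior \eqref{prior} for the first $d'$ coordinates of the first $(k+1)n\ge M/2$ objects, and set all other entries to zero. There are at most $2(k+1)+1\le K$ distinct vectors, all of norm at most $\varrho$. The observations of the zero entries are independent noise. Integrating them out raises neither the degree nor the risk of an estimator.

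We check the conditions of Lemma~\ref{lem:ld} in dimension $d'$. We have $k\ge K/4\ge D$ and $n/k\le16M/K^2\le16q^{-2}$. Since $4\omega^2\le1$, we have $\chi\le2\omega^2$, and so $d'\chi^2\le q^{2/t}/\Lambda$. Also, $d_t^i\le K$ for $i\le t-1$. Therefore
\[
\Gamma\le8D^{10}\Big[4\sum_{i\ge1}(D/\Lambda)^i+16\sum_{i\ge t}(D/\Lambda)^i\Big]\le\frac{320D^{11}}\Lambda=\frac12 .
\]
The lemma applies, and $4\chi\le4\Lambda^{-1/2}\le1/2$. For every polynomial $P$ of degree at most $D$, it follows that
\[
\EE(P-\omega s_{1,1})^2\ge\omega^2(1-4\chi)\ge\omega^2/2 .
\]
By symmetry, the same holds for every nonzero entry. The risk is thus at least $d'\omega^2/4\ge c\min(\varrho^2,\calE_t/\Lambda)$, where we used $d'\ge d_t/(2\Lambda)$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:low}.}
(i) Take the prior of Proposition~\ref{prop:low} with $d=|B|$ and radius $\varrho C_\eta/(\delta\nu_B)$. Put $f_m=\delta C_\eta^{-1}\sum_{j\in B}\nu_j\mu_{m,j}\phi_j$, so that $\|f_m\|\le\varrho$. By \eqref{wvd}, the map $\mathcal Ua=C_\eta^{-1}\sum_{j\in B}a_j\eta_j$ is a contraction, and $Af_m=\delta\,\mathcal U\mu_m$. Hence $X_m$ can be realized as $\delta(\mathcal Uy_m+\epsilon'_m)$. Here the $y_m$ follow \eqref{direct}, and the $\epsilon'_m$ are independent centered Gaussian processes with covariance operator $\bI-\mathcal U\mathcal U^*$.

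Integrating out the $\epsilon_m'$ turns $\lan\tilde f_m,\phi_j\ran$ into a polynomial of degree at most $D$ in $y_1,\dots,y_M$, without increasing its mean squared error. The claim follows from Proposition~\ref{prop:low}, since $\nu_j\ge\nu_B/\varkappa$ on $B$.

(ii) Apply (i) with $B=\{L,\dots,2L-1\}$ and $\varrho=\calA(2L)^{-r}$. Then $f_m\in\calS(r,\calA)$, and the risk is at least $cD^{-11}\min\{L^{-2r},\delta^2L^{2\gamma}\calE(L,M/K)\}$. Choose $L$ by \eqref{supL}. \qed

\subsection{Proof of the comparison of the rates}

\noindent{\bf Proof of Corollary~\ref{cor}.}
Let $R_t$ be the term with index $t$ in \eqref{Rpoly}. We always have $\sup_tR_t\le\delta^{4r/(p+1/2)}$, with equality if $q=1$. Also, $(\delta^2K/M)^{2r/(p+1)}$ equals $\delta^{4r/(p+1/2)}$ exactly when $M=K\delta^{-1/(p+1/2)}$. This proves (i) and (ii).

Since $\delta^2=L_0^{-p}$, the first term of \eqref{Rstat} and \eqref{Rpoly} equals $\delta^{4r/p}(KL_0/M)^{2r/(p+1)}$, and
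\[
R_t=\delta^{4r/p}\min\Big\{\big(q^2L_0^t\big)^{\frac{r}{t(p+1/2)}},\ \big(q^2K^{t/(t-1)}\big)^{\frac r{tp}}\Big\}.
\]
Put $N_1=L_0$ and $N_t=\min(L_0^t,K^{t/(t-1)})$ for $t\ge2$. If $q^2N_t\lesssim1$, then $R_t\lesssim\delta^{4r/p}$, uniformly in $t$. If $1\ll q^2N_t$ for a fixed $t$, then $\delta^{4r/p}\ll R_t$. Since $L_0^{t_0-1}\lesssim K\ll L_0^{t_0}$, we have
\[
\max_{t\le t_0}N_t\asymp N_{t_0}\asymp L_0^{t_0},\qquad\sup_{t>t_0}N_t\asymp N_{t_0+1}\asymp K^{1+1/t_0}.
\]
Together with $q^{-2}=\max(1,M/K^2)$, this proves (iii).

For (iv), choose $\beta$ with $t-1<\beta p/2<t^2/(t+1)$. Then $t_0=t$ and $\sup_{i\ne t}N_i\ll N_t\asymp L_0^t$. Choose $u$ so that
\[
\max\Big(KL_0,\ K^2\sup_{i\ne t}N_i\Big)\ll M\ll K^2L_0^t .
\]
These conditions define a nonempty open set. On it, $\delta^{4r/p}\ll R_t$, while all other terms are $O(\delta^{4r/p})$. \qed

\subsection{Proofs of supplementary statements}\label{sec:suppl}

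\noindent{\bf Proof of Lemma~\ref{lem:conc}.}
Gaussian hypercontractivity \cite[Chapter~5]{janson} and Minkowski's inequality give
\[
(\EE\|U\|^x)^{1/x}\le(x-1)^T(\EE\|U\|^2)^{1/2},\qquad x\ge2 .
\]
By Markov's inequality, $\|U\|^2>\sqrt\ell\,\EE\|U\|^2$ has probability at most $\exp(-c\ell^c)$. By the Paley--Zygmund inequality, $\|U\|^2\ge\EE\|U\|^2/4$ has probability at least $c$. This proves (i).

For (ii), replace $U_mU_m'^\top$ by zero unless both $\|U_m\|^2$ and $\|U'_m\|^2$ are at most $\sqrt\ell\,\sigma_1$. W.h.p.\ no summand is changed. By H\"older's inequality, the mean of the sum changes by at most $CM\sigma_1\exp(-c\ell^c)\le\sigma_1$. The centered truncated summands have norm at most $2\sqrt\ell\,\sigma_1$, and both of their matrix variances have norm at most $\sqrt\ell\,\sigma_1\sigma_2$. By the matrix Bernstein inequality \cite[Theorem~1.6]{tropp}, the norm of their sum exceeds $x$ with probability at most
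\[
2N^T\exp\Big(-\frac{x^2/2}{\sqrt\ell\,\sigma_1\sigma_2+2\sqrt\ell\,\sigma_1x/3}\Big).
\]
Take $x=\ell(\sqrt{\sigma_1\sigma_2}+\sigma_1)/2$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:sym}.}
For exactly symmetric tensors, a dimension bound of this type follows from Macaulay's theorem \cite{mac}. Intersections with the symmetric subspace have also been used algorithmically, for example in \cite{JLV}. We need a version that tolerates errors, and obtain it from entropy.

Assume that $V_s\ne\{0\}$. Let $\Sym$ be the projection on the symmetric tensors, that is, the average of all permutations of the factors. A unit vector $y\in V_s$ satisfies $\|y-\bF_iy\|^2\le2\lan y,\bH_sy\ran\le2\alpha$ for each $i$. Every permutation is a product of at most $T^2/2$ adjacent transpositions. Hence
\[
\|y-\Sym y\|^2\le T^4\alpha=:\alpha',\qquad\alpha'=(T\ln N)^{-1}<1 .
\]
So $\bJ\Sym\bJ$ has at least $\dim V_s$ eigenvalues in $[1-\alpha',1]$. The operator $\Sym\bJ\Sym$ has the same nonzero eigenvalues. Therefore, there is a space $V'$ of symmetric tensors, with $\dim V'=\dim V_s$, such that $\mathbf D=\Pi_{V'}/\dim V'$ satisfies $\Tr(\bJ\mathbf D)\ge1-\alpha'$.

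The operator $\mathbf D$ is a density matrix that is invariant under permutations of the factors. Let $\mathrm{Ent}_i$ be the von Neumann entropy of its marginal (partial trace) on any $i$ factors, that is, the Shannon entropy of the eigenvalues of that marginal. Strong subadditivity \cite{LR} states that, for disjoint sets of factors $E_1,E_2,E_3$,
\[
\mathrm{Ent}(E_1\cup E_2\cup E_3)+\mathrm{Ent}(E_2)\le\mathrm{Ent}(E_1\cup E_2)+\mathrm{Ent}(E_2\cup E_3).
\]
Thus the sequence $\mathrm{Ent}_i$ is concave, and $\mathrm{Ent}_0=0$. It follows that
\[
\ln\dim V_s=\mathrm{Ent}_s\le\frac s{s-1}\,\mathrm{Ent}_{s-1}.
\]
The marginal on the first $s-1$ factors gives mass at least $1-\alpha'$ to $W_{s-1}$. So its largest $\dim W_{s-1}$ eigenvalues sum to at least $1-\alpha'$, and
\[
\mathrm{Ent}_{s-1}\le\ln2+\ln\dim W_{s-1}+\alpha'(s-1)\ln d .
\]
Since $\alpha's\ln d\le1$, the dimension bound follows.

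For the second claim, let $y=e^{\otimes s}$. Then $\bH_sy=0$ and $0\preceq\bH_s\preceq2T\bI$, so
\[
\alpha\|(\bJ-\Pi_{V_s})y\|^2\le\lan\bJ y,\bH_s\bJ y\ran=\lan y-\bJ y,\bH_s(y-\bJ y)\ran\le2T\|y-\bJ y\|^2 .
\]
Finally, $\|y-\bJ y\|=\|(\bI-\Pi_{W_{s-1}})e^{\otimes(s-1)}\|$, and $y-\bJ y$ is orthogonal to $(\bJ-\Pi_{V_s})y$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:pca}.}
Assume that $V_s\ne\{0\}$; all operators below act on $V_s$. Put $\bC_m=\EE z_mz_m^\top$ and $\bar z_m=\EE z_m=\Pi_{V_s}v_m^{\otimes s}$. We have $\EE\lan z_m,z'_m\ran^2=\|\bC_m\|_F^2$ and $\EE\|z_m\|^2=\Tr\bC_m$. By Lemma~\ref{lem:conc}(i), w.h.p.\ the set $\mathcal I$ contains the class of the first object, and
\begin{equation}\label{screen}
\|\bC_m\|_F\le a\le4\ell\|\bC_1\|_F,\qquad\Tr\bC_m\le b\le16\ell^2\Tr\bC_1\qquad\mbox{for all }m\in\mathcal I .
\end{equation}
Condition on the screening, and put $\bB=\sum_{m\in\mathcal I}\bC_m$, so that $\|\bB\|_F\le Ma$. Apply Lemma~\ref{lem:conc}(ii) to $U_m=U'_m=(\bB+\kappa\bI)^{-1/2}z_m$, with $\sigma_1=b/\kappa$ and $\sigma_2=1$. This gives, w.h.p.,
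\begin{equation}\label{loew}
\tfrac12(\bB+\kappa\bI)\preceq\widehat\bB+\kappa\bI\preceq\tfrac32(\bB+\kappa\bI).
\end{equation}
Now condition on $\widehat\bB$ as well. Since $\|\bB\|_{op}\le Mb$, only $O(\ln N)$ of the $\bQ_j$ are nonzero. By \eqref{loew},
\[
\|\bQ_j\bB\bQ_j\|_{op}\le2^{j+2}\kappa\quad(j\ge0),\qquad\bQ_j\bB\bQ_j\succeq\tfrac16\,2^j\kappa\,\bQ_j\quad(j\ge1).
\]
For $j\ge1$, it follows that $\|\bQ_j\|_F\le6Ma/(2^j\kappa)$. So, for $m\in\mathcal I$,
\[
\EE\|\bQ_jz_m\|^2=\Tr(\bQ_j\bC_m)\le\min\Big\{b,\ \frac{6Ma^2}{2^j\kappa}\Big\}.
\]
Thus Lemma~\ref{lem:conc}(ii) applies to the pairs $(\bQ_jz'_m,\bQ_jz''_m)$ with $\sigma_1\le b$ and $\sigma_1\sigma_2\le24Ma^2$. For $j=0$, it applies with $\sigma_1=b$ and $\sigma_1\sigma_2=4b\kappa=64\ell^2b^2$. Put $\bS=\sum_{m\in\mathcal I}\bar z_m\bar z_m^\top$. In both cases, w.h.p.,
\begin{equation}\label{noise}
\|\bQ_j(\widehat\bS-\bS)\bQ_j\|_{op}\le\lambda .
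\end{equation}

By \eqref{noise} and Weyl's inequality, the rank of $\bP_j$ is at most the number of eigenvalues of $\bQ_j\bS\bQ_j$ above $\lambda$. This number is at most $K$, because the $\bar z_m$ take at most $K$ values. It is also at most $\Tr\bS/\lambda\le Ma/\lambda\le\sqrt M$, because $\|\bar z_m\|^2\le\|\bC_m\|_{op}\le a$. Summing over $j$ proves the first claim.

Finally, $\bS\succeq n_1\bar z_1\bar z_1^\top$. By \eqref{noise} and the definition of $\bP_j$,
\[
n_1\|(\bQ_j-\bP_j)\bar z_1\|^2\le\|(\bQ_j-\bP_j)\bS(\bQ_j-\bP_j)\|_{op}\le3\lambda .
\]
Summing over $j$ and using \eqref{screen} proves the second claim. \qed

\end{document}
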